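# Maximum Planar Subgraphs and Few Crossings: A Tight Trade-off

Claude

*Autonomous unpublished manuscript*

A standard way to lay out a nonplanar graph is to embed a maximum planar subgraph and insert the remaining edges afterwards. We determine how many crossings this can cost when the subgraph, its embedding and the insertion are all chosen optimally.

Let the graph be simple and unweighted with $m$ edges, and allow the planar subgraph to have up to $s$ edges fewer than a maximum one. We prove that the worst-case ratio between the number of crossings obtained and the crossing number is $\Theta(\min\{m,(m/s)^4\})$, for all $0\le s\le m$. In particular, there are sparse graphs with crossing number $O(m)$ on which every planar subgraph within a constant times $m^{3/4}$ edges of the maximum forces $\Omega(m^2)$ crossings. On the other hand, giving up $\varepsilon m$ edges always permits a drawing within a factor $O(\varepsilon^{-4})$ of the crossing number.

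For bounded degree we show that the ratio lies between $\Omega(m/(s+1))$ and $O(\min\{m,(m/s)^2\})$. For fixed $s$ it is therefore linear already at maximum degree three.

**Key words:** Maximum planar subgraph, planarization, skewness, crossing number, edge insertion

## 1. Introduction

The **crossing number** $\operatorname{cr}(G)$ of a graph $G$ is the least number of crossings in a drawing of $G$. The **skewness** $\operatorname{sk}(G)$ is the least number of edges whose deletion makes $G$ planar. A spanning planar subgraph that misses $\operatorname{sk}(G)+s$ edges has **deficiency** $s$, so the maximum planar subgraphs are those of deficiency zero.

Jünger and Mutzel [JM96] study the planar subgraph polytope and derive a branch and cut algorithm which finds planar subgraphs of provably small deficiency. They propose it as a layout tool: the subgraph is embedded and the missing edges are added. Their suggestions for further work, such as new facets and better heuristics, aim at closing the remaining gap to the maximum. We ask what any progress of this kind can guarantee for the drawing.

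Let $\operatorname{cr}_s(G)$ be the least number of crossings in a drawing of $G$ in which some subgraph of deficiency at most $s$ is **plane**, meaning that no two of its edges cross. No implementation of the method that keeps the deficiency at most $s$ can do better. For $m\ge 9$ and $0\le s\le m$ let

$$\rho(m,s):=\max_G\ \frac{\operatorname{cr}_s(G)}{\operatorname{cr}(G)},$$

where $G$ ranges over the nonplanar simple graphs with at most $m$ edges. Let $\rho_\Delta(m,s)$ be the same maximum over graphs of maximum degree at most $\Delta$. We read $m/0$ as $\infty$, and all hidden constants are absolute.

**Theorem 1** $\ \rho(m,s)=\Theta\big(\min\{m,(m/s)^4\}\big)$.

**Theorem 2** *For $\Delta\ge3$ we have $\rho_\Delta(m,s)=\Omega(m/(s+1))$ and $\rho_\Delta(m,s)=O\big(\min\{m,\Delta(m/s)^2\}\big)$.*

Gutwenger, Mutzel and Weiskircher [GMW05] observed that optimal insertion of one edge can be far from the crossing number. Cabello and Mohar [CM11] determined this loss in terms of the maximum degree. The closest earlier results concern drawings whose crossings are covered by a prescribed number of edges. They are due to van Beusekom, Parada and Speckmann [BPS22] and were sharpened by Chimani et al. [CDKKVW24]. Their graphs of skewness one, which have nodes of large degree, give the case $s=0$ of Theorem 1. Disjoint copies give a lower bound of order $m/s$. We know of no stronger earlier lower bound, and of no earlier upper bound that depends on $m/s$ alone.

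For bounded degree, Chuzhoy, Makarychev and Sidiropoulos [CMS11] and Chimani and Hliněný [CH17] reinsert $f$ deleted edges with $O(f\cdot\operatorname{cr}(G)+f^2)$ crossings. Examples of Chuzhoy, Madan and Mahabadi, reported in [CMT20, Appendix A], show that this is tight for certain prescribed sets of deleted edges. The graphs of Theorem 2 need $\Omega(\operatorname{cr}(G)^2)$ crossings for *every* minimum set. Chuzhoy, Mahabadi and Tan [CMT20] introduced the idea of deleting additional edges to avoid the quadratic loss. Their result is algorithmic and allows more than $\operatorname{cr}(G)$ additional edges. Our question concerns the range $s<\operatorname{cr}(G)$, since otherwise $\operatorname{cr}_s(G)=\operatorname{cr}(G)$.

Section 2 contains the constructions. Section 3 proves the upper bounds, first for bounded degree and then in general. Section 4 states what remains open.

## 2. The Lower Bounds

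All drawings are piecewise linear and lie on the sphere. Edges do not pass through nodes, and there are finitely many crossings, each between two edges.

### 2.1 Links

A **link** with ends $u,v$ is obtained from $K_{3,3}$ by deleting an edge $u'v'$ and adding the edges $uu'$ and $vv'$. Thus it arises from a path of length three by a 2-sum with $K_{3,3}$, the operation used in [JM96] to compose inequalities. A link has ten edges. It can be drawn along any curve from $u$ to $v$ with one crossing of its own.

**Lemma 1** *Let $G$ arise from a connected planar graph $B$ by adding $j$ links, each with two distinct ends in $B$ and otherwise new nodes. Then $\operatorname{sk}(G)=j$. If $H$ is a planar subgraph of deficiency at most $s$, and $X\subseteq E(B)\setminus E(H)$ is such that $B-X$ is connected, then $|X|\le s$.*

**Proof.** Deleting one end edge of each link leaves a planar graph, so $\operatorname{sk}(G)\le j$.

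Suppose $H$ misses $d$ edges of $B$. Then $B\cap H$ has at most $d-|X|+1$ components. A link together with a further path between its ends is a subdivision of $K_{3,3}$. Hence the links contained in $H$ form a forest on these components, and there are at most $d-|X|$ of them. So $H$ misses at least $d+j-(d-|X|)=j+|X|$ edges. Both claims follow. □

If a cycle of $B$ is plane in a drawing and separates the ends of a link, then the link crosses it. We shall force many edge-disjoint cycles of this kind.

### 2.2 Chains

A **bundle** of width $c$ between two nodes consists of $c$ internally disjoint paths of length two. Let $r\ge2$ be even. A **unit** has the nodes $a$, $u_0,\dots,u_{r+2}$, and $y_i,z_i$ for $1\le i\le r$. They are joined by the following bundles.

| Width | Bundles |
|---|---|
| $r^3$ | $au_0$ and $au_{r+2}$ |
| $r^2$ | $u_iu_{i+1}$ for $0\le i\le r+1$, and $ay_i,\ y_iu_i,\ az_i,\ z_iu_{i+1}$ for $1\le i\le r$ |
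| $r$ | $y_iu_{i+1}$ and $z_iu_i$ for $1\le i\le r$ |

We call $a\,u_0u_1\dots u_{r+2}\,a$ the **rim** and $a\,y_iu_iu_{i+1}z_i\,a$ the $i$-th **pentagon**. The two bundles of width $r$ with index $i$ are the **diagonals** of this pentagon. As in the examples of [GMW05, CM11], forbidding a crossing of thin edges will force thick edges into the way.

Join $r$ units in series by identifying the node $u_{r+2}$ of each with the node $u_0$ of the next. Call the resulting graph $B$ and its two extreme nodes $\alpha$ and $\beta$. It is planar, because in each unit we can put all $y_i$ inside the rim and all $z_i$ outside. The **chain** $G_r$ consists of $B$ and $r^4$ links between $\alpha$ and $\beta$. It has at most $28r^4$ edges, and fewer than twice as many edges as nodes.

**Theorem 3** **(Chains)** *We have $\operatorname{cr}(G_r)\le 2r^4$, and $\operatorname{cr}_s(G_r)\ge r^8/4$ for all $s\le r^3/8$.*

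**Proof.** Draw all pentagons of a unit side by side inside the rim, and draw the diagonals inside their pentagon. This costs $r^2$ crossings for each of the $r^2$ pentagons of $B$. The nodes $\alpha,\beta$ lie on the outer face, where the links can be added with one crossing each. Hence $\operatorname{cr}(G_r)\le2r^4$.

Now consider a drawing with a plane subgraph $H$ of deficiency at most $r^3/8$. Call a bundle *damaged* if at least half of its paths are not contained in $H$. In each damaged bundle, choose one missing edge from exactly half of the paths. Removing the chosen edges leaves $B$ connected. By Lemma 1 the damaged bundles have total width at most $r^3/4$.

So no bundle of width $r^3$ is damaged, at most $r/4$ of width $r^2$ are, and at most $r^2/4$ of width $r$ are. Call a pentagon *good* if its diagonals and all bundles of width $r^2$ in its unit are undamaged. At least $r^2/2$ pentagons are good.

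Let $C$ be a cycle of $H$ running along a good pentagon with index $i$. Choose a cycle $Z$ of $H$ along the rim which uses the same path from $u_i$ to $u_{i+1}$. Both $y_i$ and $z_i$ are joined in $H$ to the three nodes $a,u_i,u_{i+1}$ of $Z$. They must lie on different sides of $Z$, since otherwise a new node on the other side would complete a plane subdivision of $K_{3,3}$.

It follows that the edges of $C$ and $Z$ alternate around $a$. Therefore $C$ separates $u_0$ from $u_{r+2}$. These nodes are joined to $\alpha$ and $\beta$ by paths of $H$ through the widest bundles of the other units. So $C$ separates $\alpha$ from $\beta$.

Each good pentagon carries $r^2/2$ edge-disjoint cycles of $H$, and different pentagons share no bundle. Thus each of the $r^4$ links has at least $r^4/4$ crossings with $B$. □

**Proof of the lower bound in Theorem 1.** Let $r$ be the largest positive even integer with $28r^4\le m$ and $896\,rs\le m$. If there is none, then $\min\{m,(m/s)^4\}$ is bounded and there is nothing to prove.

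Take $c=\lfloor m/(28r^4)\rfloor$ disjoint copies of $G_r$. Then $s\le cr^3/16$. Deficiencies add over the copies, so a subgraph of deficiency at most $s$ has deficiency at most $r^3/8$ in at least half of them. Theorem 3 gives $\rho(m,s)\ge r^4/16$. □

### 2.3 Graphs of maximum degree three

Let $t\ge0$, $b=2t+4$ and $L\ge b$. Take $b$ disjoint paths. The nodes of the $i$-th path are, in order, a first node, $L$ left ports, the nodes $v_{i1},w_{i1},\dots,v_{iL},w_{iL}$, then $L$ right ports, and a last node.

Join the first nodes by a cycle in the order of $i$, and do the same with the last nodes. Add the edges $w_{ih}v_{i+1,h}$, with $i$ taken modulo $b$. This creates $L$ disjoint **rings** $v_{1h}w_{1h}v_{2h}\dots w_{bh}v_{1h}$. The resulting graph $B$ embeds on a cylinder.

On every path, join the $h$-th port from the left to the $h$-th port from the right by a link, for $1\le h\le L$. The graph $G_{t,L}$ so obtained has maximum degree three and at most $16bL$ edges.

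**Theorem 4** *We have $\operatorname{cr}(G_{t,L})=O(bL)$ and $\operatorname{cr}_t(G_{t,L})\ge bL^2/4$.*

**Proof.** Draw the paths on concentric circular arcs. Nest the links of each path along the missing part of its circle. Each link then has $O(1)$ crossings. All other crossings lie on the $L+2$ edges between the first and the last path, each of which crosses $O(b)$ edges of $B$.

Now let $H$ be plane with deficiency at most $t$. Removing one edge from each of $t+1$ paths leaves $B$ connected, and so does removing one edge from each of $t+1$ rings. By Lemma 1, all but $t$ paths and all but $t$ rings are contained in $H$. Call these *intact*.

Consider an intact ring, with index $h$, that is neither the first nor the last intact ring. The parts of the intact paths before it, together with an earlier intact ring, form a connected graph. So do the parts after it, together with a later intact ring. For two intact paths $i,i'$, the first graph is attached to the ring at $v_{ih},v_{i'h}$ and the second at $w_{ih},w_{i'h}$. These pairs alternate, so the two graphs lie on different sides of the ring.

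Hence each of at least $bL/2$ links crosses at least $L-t-2\ge L/2$ rings. □

**Proof of the lower bound in Theorem 2.** If $m\ge16(2s+4)^2$, take $t=s$ and $L=\lfloor m/(16b)\rfloor$.

Otherwise we may assume $s\ge1$, so $m=O(s^2)$. Let $t=\lfloor\delta m/s\rfloor$ for a small constant $\delta>0$. If $t=0$, there is nothing to prove. If $t\ge1$, take $L=b$ and $c=\lfloor m/(16b^2)\rfloor$ copies of $G_{t,L}$. For small $\delta$ we have $c\ge1$ and $ct\ge2s$. So at least half of the copies have deficiency at most $t$, and the ratio is $\Omega(t)$. □

## 3. The Upper Bounds

Fix a nonplanar simple graph $G$ with $m$ edges and no isolated nodes. Fix a drawing $D$ of $G$ with $k=\operatorname{cr}(G)$ crossings, and put $N=\max\{m,k\}$. Let $x(e)$ be the number of crossings on the edge $e$ in $D$. For a subgraph $J$, we write $x(J)$ for the sum over its edges.

We may assume $1\le s\le\min\{m,k\}$. Larger $s$ gives ratio one, and $s=0$ is covered by (1) below.

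We start with a maximum planar subgraph $H$ and delete edges from it. The letter $H$ always denotes the current spanning subgraph, and $F$ the set of edges outside it. It suffices to delete $O(s)$ edges: we can then replace $s$ by a smaller constant multiple, and bounded $s$ is again covered by (1). In particular, $|F|=O(\min\{m,k\})$ throughout.

### 3.1 Tools

We use three published results.

**Theorem A** [ADGM06] *Let the nodes of a planar graph have nonnegative weights and nonnegative costs $c(v)$, and let $0<\lambda\le1$. There is a node set of cost $O\big(\sqrt{\sum_vc(v)^2/\lambda}\big)$ whose removal leaves no component with more than a $\lambda$-fraction of the total weight.*

**Theorem B** [AGGNT19] *Let a planar graph have positive edge lengths $\ell$, and let $\delta>0$. There is a random partition of its nodes into sets, each inducing a connected subgraph of diameter at most $\delta$, such that each edge $e$ joins different sets with probability $O(\ell(e)/\delta)$.*

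**Theorem C** [LT79] *In a planar graph with nonnegative node weights and a rooted spanning tree, there are two tree paths starting at the root whose nodes can be removed so that no remaining component has more than $2/3$ of the total weight.*

Euler's inequality shows that a simple planar bipartite graph with classes $X$ and $T$ has at most $2(|X|+|T|)$ edges. If all nodes of $X$ have degree at least three, it follows that $|X|\le2|T|$ and that there are at most $6|T|$ edges. We call these facts the **Euler count**.

We also need two elementary operations on curves.

*Insertion.* If a plane graph is drawn in a connected open set, any two points accessible from this set can be joined within it by a curve that crosses each edge at most once. It suffices to follow a shortest dual path.

*Exchange.* If two curves cross twice, we can exchange their parts between the two crossings and remove any loops. This keeps their ends and does not increase the total number of crossings with other curves. So a family of curves can be made to cross pairwise at most once, without leaving a neighbourhood of its union.

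Applied to a maximum planar subgraph, these operations give

$$\operatorname{cr}_0(G)\le m\cdot\operatorname{sk}(G)\le m\cdot\min\{m,k\}.\tag{1}$$

This proves the bound $O(m)$ in both theorems.

### 3.2 Dividing a drawing

We choose some noncrossing points on edges as **break points** and some nodes as **hubs**. The break points divide the edges into **segments**. The components of the point set $D$ after removal of all break points and hubs are called **rooms**. The next lemma is a variant of Frederickson's division [F87].

**Lemma 2** **(Rooms)** *Let $p,W\ge1$ satisfy $p(k+mW)\le2s^2$. There are $O(s)$ break points and $O(s/W)$ hubs, each hub of degree greater than $W$, such that every room contains $O(m/p)$ segments.*

**Proof.** Regard $D$ as a plane graph whose *vertices* are the nodes and the crossings, and whose edges we call *arcs*. A crossing has cost $1$, and a node $v$ has cost $\min\{\deg(v),W\}$. The sum of the squared costs is at most $k+2mW\le4s^2/p$.

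To *remove* a node of degree greater than $W$, we make it a hub. To remove any other vertex, we put break points close to it on all incident arcs. The small room so created has $O(W)=O(m/p)$ segments. It suffices to remove vertices of total cost $O(s)$.

Apply Theorem A with the squared costs as weights and $\lambda=1/p$. At cost $O(s)$, we achieve that the unremoved vertices of each room have squared costs summing to at most $4s^2/p^2$. There are now $O(m)$ ends of segments in total.

Let $M=Cm/p$ for a large constant $C$. Suppose a room has $e>M$ ends of segments. Weight each of its vertices by the number of such ends on its incident arcs. The total weight is at most $2e$. Apply Theorem A to this room with $\lambda=1/4$, at cost $O(s/p)$. For large $C$, each new room has at most $e/2+M/4$ ends, and together they have at most $e+M/4$.

Consider the sum, over all rooms, of the number of ends in excess of $3M/4$. The step decreases this sum by at least $M/4$, whether none, one or several of the new rooms have a positive excess. So there are $O(m/M)=O(p)$ steps, of total cost $O(s)$. □

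**Proof of the upper bound in Theorem 2.** Put $W=\Delta$ and $p=s^2/(\Delta N)$. We construct a drawing with $O(\min\{m,k\}\,m/p)=O(\Delta km^2/s^2)$ crossings. For $p<1$ this is (1).

Otherwise apply Lemma 2, which produces no hubs. Delete from $H$ the edges with break points, and choose disjoint open neighbourhoods of the rooms. Embed the part of $H$ belonging to a room inside its neighbourhood, and add the segments of $F$ by insertion and exchange. There are $O(\min\{m,k\})$ such segments, and each contributes $O(m/p)$ crossings. □

In general the hubs cannot be separated from their edges cheaply. The pieces of $H$ must then be embedded so that they fit together at nodes whose positions are prescribed by $D$. From now on let

$$p=\frac{s^4}{m^2N},\qquad \mu=\frac mp,\qquad q=\frac{s^2}{N},\qquad W=\frac{mN}{s^2},\qquad R=\frac Ns .$$

Our aim is a drawing with $O(\mu\min\{m,k\})=O(k(m/s)^4)$ crossings. By (1) we may assume $p\ge1$.

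### 3.3 Terminals

Let $T$ be a set of nodes, called **terminals**. A **bridge** is either an edge of $H$ with both ends in $T$, or a component of $H-T$ together with the edges joining it to $T$. The terminals of a bridge are its **attachments**, and its other nodes are **inner** nodes.

A **disc drawing** of a graph with terminals is a drawing in a closed disc which meets the boundary exactly in the terminals. If it has no crossings, it is a **disc embedding**.

**Lemma 3** **(Terminals)** *After deleting $O(s)$ edges from $H$, we can choose $O(q)$ terminals such that:*

*(a) the degrees in $G$ of the inner nodes of any bridge sum to at most $\mu$;*

*(b) every bridge with at least two attachments has a disc embedding, and its drawing in $D$ is a disc drawing.*

**Proof.** Put $\ell(e)=1/m+x(e)/N$, so that the total length is at most $3$. By Theorem B we can delete $O(s)$ edges so that every component of $H$ has diameter at most $1/s$. Choose a rooted shortest path tree in each component, and weight the nodes by their degrees in $G$.

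We build a forest $\Theta$ of paths starting at the roots. While a component of $H-V(\Theta)$ has weight greater than $\mu$, apply Theorem C with the weights restricted to it, and add the two paths to $\Theta$. For each $i\ge0$, the treated components with weights in $((3/2)^i\mu,(3/2)^{i+1}\mu]$ are disjoint. So we use $O(p)$ paths. Thus $\ell(\Theta)=O(p/s)=O(1/W)$, and $\Theta$ has $O(pm/s)=O(s/W)$ nodes.

Fix an embedding of $H$. Apply Theorem B with unit lengths and $\delta=W$ to the dual graph without the duals of the edges of $\Theta$. Let $\Theta'$ consist of $\Theta$ and the edges whose duals join different sets. We can choose the partition so that $\ell(\Theta')=O(1/W)$. Any two faces of $H$ within one face of $\Theta'$ are joined by a curve that crosses at most $W$ edges, none of them in $\Theta'$.

Suppose two edges $e,e'$ of $\Theta$ with a common node $v$ lie in the same block of $H$ but in different blocks of $\Theta'$. Then some closed curve separates $e$ from $e'$ and meets $\Theta'$ only in $v$. Apart from $v$, it lies in one face of $\Theta'$. Keeping it fixed near $v$, reroute it within this face so that it crosses at most $W$ edges, and delete these edges. Now $e$ and $e'$ lie in different blocks of $H$.

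Each such step refines the partition of $E(\Theta)$ by blocks of $H$. So repeating it as long as possible deletes at most $W|E(\Theta)|=O(s)$ edges. The edges of $\Theta$ in a block of $H$ form a connected graph, and hence they now lie in a single block of $\Theta'$.

Let $\Gamma$ be the union of $\Theta$ and those blocks of $\Theta'$ that contain an edge of $\Theta$. Put $T=V(\Gamma)$. Then (a) holds, and

$$|T|+|E(\Gamma)|=O(m/W)=O(q),\qquad x(\Gamma)=O(N/W)=O(s).$$

Each component of $H$ contains at most one component of $\Gamma$. Each block of $H$ contains edges of at most one block of $\Gamma$.

Let $J$ be a bridge that is not an edge of $\Gamma$. Any two of its attachments are joined by a path through $J$ and by a path in $\Gamma$, and these paths form a cycle. So any two attachments lie in a common block of $\Gamma$. By the tree structure of blocks, they all lie in one block $\Gamma_0$.

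Finally delete the edges of $\Gamma$ and all edges that cross them in $D$. These are $O(s)$ edges. Every remaining bridge $J'$ is contained in a bridge $J$ as above.

Suppose $J'$ has at least two attachments. Both in the embedding and in $D$, the bridge $J'$ without its attachments lies in one face of the drawing of $\Gamma_0$. That drawing is connected, and it stays connected when any one node is removed. So the face is an open disc, and no node occurs twice on its boundary walk. Shrinking the face slightly, except at the attachments, gives the discs required in (b). □

### 3.4 Changing the order of the terminals

The two discs in Lemma 3(b) may carry the attachments in different cyclic orders. The following lemma bounds the price of reconciling them, independently of the size of the graph. Its proof uses the parity argument familiar from the Hanani–Tutte theorem [T70]. Its last step is an elementary case of the theory of crossed paths [RS90].

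**Lemma 4** **(Reordering)** *Let $J$ be a graph with $n$ terminals. Suppose $J$ has a disc embedding, and also a disc drawing with $\kappa$ crossings in which the terminals appear in the cyclic order $\pi$. Then we can delete $O(\sqrt{n\kappa})$ edges so that every remaining component has a disc embedding with its terminals in the order induced by $\pi$.*

**Proof.** If $\kappa\le n$, delete one edge at every crossing. So let $\kappa>n\ge1$. We work in the embedding, whose disc will be cut into several discs.

A *gap* is a boundary arc between two consecutive terminals of a disc. Two gaps of one disc *touch* if some curve in the disc joins them and meets the graph either not at all or in a single node. They *alternate* if their four ends are distinct and the two pairs alternate in $\pi$. They form a *bad pair* if they alternate but do not touch. Deleting edges creates no bad pairs.

*Cuts.* Take a simple curve that joins two gaps $g,g'$ of a disc and avoids the nodes. To *cut* along it, delete the edges it crosses and split the disc. This replaces $g,g'$ by two new gaps, one in each new disc. We claim that a gap $h\ne g,g'$ which was in no bad pair before is in none afterwards.

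If $h$ touched another old gap of its new disc, it still does, because the curve can be shortened along the cut. Now suppose $h$ alternates with the new gap. The old gaps from $g$ to $g'$ on the far side of the cut form a path between the ends of the new gap, and this path avoids the ends of $h$. So $h$ alternated with one of these gaps and therefore touched it. The initial part of the touching curve reaches the new gap. This proves the claim.

*A phase.* Let $d\ge1$ be an integer. Suppose $a$ gaps are marked, among them all gaps in bad pairs. We delete at most $10ad$ edges so that at most $\kappa/d^2$ bad pairs remain. Distances count the edges crossed by curves that avoid the nodes.

While two marked gaps of one disc have distance at most $2d$, cut along a shortest curve and mark the two new gaps. The number of marked gaps stays the same, and the number of discs containing one increases. So there are at most $a$ cuts. By the claim, bad pairs still consist of marked gaps.

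For a marked gap $g$, let $U_i(g)$ be the region formed by the faces at distance at most $i$ from $g$. The regions $U_d(g)$ are connected and have no face in common. For $0\le i<d$, let $E_i(g)$ be the set of edges with exactly one side in $U_i(g)$. All these edge sets, for all $i$ and $g$, are pairwise disjoint.

Say that marked gaps $g,h$ *meet* at a node if it is incident with both $U_d(g)$ and $U_d(h)$. Let $g,h$ be a bad pair that does not meet, and let $0\le i,j<d$. The set $E_i(g)$, together with the gaps bordering $U_i(g)$ regarded as edges, forms a graph with even degrees. The same holds for $E_j(h)$ and $U_j(h)$. These two graphs have no common node.

A gap of the first graph cannot touch a gap of the second. If they alternate, they are therefore bad, hence marked, and hence equal to $g$ and $h$.

Now draw the two graphs as in the given disc drawing. Draw the gaps outside the disc, so that a gap of the first graph crosses one of the second once if they alternate and not at all otherwise. Exactly one such crossing occurs. Two node-disjoint graphs with even degrees cross an even number of times. So an edge of $E_i(g)$ crosses an edge of $E_j(h)$.

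Thus every bad pair that does not meet accounts for $d^2$ crossings of its own. There are at most $\kappa/d^2$ such pairs.

It remains to treat the pairs that meet. As long as some pair meets, but at no selected node, select a node at which it meets. Different selected nodes were selected for different pairs. These pairs are the edges of a simple planar graph on the regions $U_d(g)$, so at most $3a$ nodes are selected.

By the Euler count there are at most $8a$ incidences between selected nodes and regions. For each incidence, delete the at most $d$ edges crossed by a shortest curve from the gap to the node. Now all pairs that met touch, and the phase is complete.

*Iteration.* Start with $d=\lceil\sqrt{\kappa/n}\,\rceil$ and all $n$ gaps marked. After a phase, mark only the at most $2\kappa/d^2$ gaps in bad pairs, and double $d$. Eventually no bad pair is left. The numbers of deleted edges are bounded by a geometric series with sum $O(\sqrt{n\kappa})$.

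*Embedding.* No disc now contains two disjoint paths $P,Q$ whose ends are terminals alternating in $\pi$. Indeed, the ends of such paths would span two disjoint boundary arcs in the embedding. Some gap of the first arc would alternate with some gap of the second. Every curve between these gaps meets both $P$ and $Q$, so they would be a bad pair.

Consider one component in a disc of its own. Attach a leaf to each terminal and use the leaves as terminals. There are still no such paths $P,Q$. Place the terminals on a circle in the order $\pi$, and join them by a closed polygon in the order of the embedding.

Suppose two sides of this polygon cross. As the graph is connected, the ends of each of the two corresponding gaps are joined by a path on the boundary of the face at that gap. These two paths must share a node, which is not a leaf. So a curve from one gap to the other meets the graph only in this node.

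Reflect the part of the disc on one side of the curve. We obtain a disc embedding whose polygon is strictly shorter. After finitely many reflections no sides cross, so the order is $\pi$ or its reverse. Contract the added edges and, if necessary, take the mirror image. □

### 3.5 Cores

We next reserve disjoint places for the bridges. A **core** of a bridge $J$ is a subgraph $K\subseteq J$ with the following properties:

- $K-T$ is nonempty and connected;
- $K$ contains an edge to every attachment of $J$;
- no edge of $K$ crosses, in $D$, an edge of $H$ outside $K$.

The proof below uses the ball growing method for cut problems [GVY96].

**Lemma 5** **(Cores)** *Let $S$ be a set of nonterminal nodes with $|S|+|T|=O(q)$. After deleting $O(s)$ edges, we can divide the bridges into large and small ones as follows. Each large bridge has a core that contains all its nodes from $S$, and the cores have total $x$-value $O(s)$. Each small bridge has at most two attachments and no node from $S$.*

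**Proof.** Distances refer to the lengths $x(e)$ and to paths of $H$ without internal terminals. To *freeze* a set of edges means to delete all other edges of $H$ that cross it. A later freezing of new edges cannot delete a frozen edge, since no new edge crosses one.

We grow subgraphs called *pieces*, which are connected and pairwise disjoint outside $T$. Initially they are the single nodes of $S$. As long as possible, apply the first applicable rule.

1. If two pieces have distance at most $5R$ outside $T$, take a path of length at most $5R$ between two pieces which meets pieces only at its ends. Freeze it and merge it with both pieces.
2. If a terminal not in a piece has distance at most $5R$ from a nonterminal node of that piece, freeze a shortest connecting path and add it to the piece.
3. If a nonterminal node has distance greater than $R$ from all nonterminal nodes of pieces, and at most $R$ from three terminals, freeze the union of three shortest paths to them. It becomes a new piece.

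The subgraphs created by rule 3 are disjoint outside $T$. By the Euler count this rule is used at most $2|T|$ times. Hence rule 1 is used $O(q)$ times.

To count rule 2, divide the nonterminal nodes of the pieces into $O(q)$ connected parts, one for each node of $S$ and each use of rule 3. The nodes of every later path are assigned to a part where it starts. Each use of rule 2 creates a new adjacency between a part and a terminal, so the Euler count gives $O(q)$ uses.

Thus the frozen edges have total $x$-value $O(qR)=O(s)$. This also bounds the number of edges deleted so far.

Choose $\theta\in[0,R]$ uniformly at random, and label the nonterminal nodes. If a node is within distance $R+\theta$ of the nonterminal nodes of a piece, its label is that piece, which is unique by rule 1. Otherwise its label is the set of terminals within distance $\theta$. By rule 3 this set has at most two elements.

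Delete each edge between nonterminal nodes with different labels. Also delete each edge from a nonterminal node to a terminal not contained in its label. Frozen edges survive.

An edge $e$ is deleted with probability at most $5x(e)/R$. To see this, we may assume $x(e)\le R$. If both ends are nonterminal, rule 1 excludes labels that are two different pieces. Exactly one label is a piece with probability at most $x(e)/R$. The labels are two different sets with probability at most $4x(e)/R$, since at most four terminals are relevant. If one end is a terminal, rule 2 shows that $e$ is deleted only if the label is a set and $\theta<x(e)$.

So some $\theta$ deletes $O(k/R)=O(s)$ edges. All inner nodes of a bridge now have the same label. The nodes labelled by a piece remain joined to it by shortest paths, so they form one bridge with that piece as its core. These bridges are the large ones. □

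### 3.6 Redrawing

**Proof of the upper bound in Theorem 1.**

*Preparing the bridges.* Apply Lemma 3. Then apply Lemma 4 to each bridge $J$ with at least three attachments, using its drawing in $D$. Let $J$ have $n_J$ attachments and $\kappa_J$ crossings. The Euler count gives $\sum n_J\le6|T|$, and clearly $\sum\kappa_J\le k$. By the Cauchy–Schwarz inequality we delete $O(\sqrt{qk})=O(s)$ edges.

Every bridge with at least two attachments now has a disc embedding in the same cyclic order as its disc drawing in $D$. Further deletions preserve this property.

We have $p(k+mW)\le2s^2$, so Lemma 2 applies. Delete from $H$ the edges with break points. There are $O(s/W)=O(q)$ hubs. Apply Lemma 5, with $S$ the set of nonterminal hubs.

Remove from $D$ the break points, the hubs, the terminals and the drawings of all cores. Call the remaining components **cells**. Each cell lies in a room. Each small bridge, apart from its attachments, lies in one cell. Choose connected open neighbourhoods of the cells that are pairwise disjoint and avoid the removed points.

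*Guides for the small bridges.* Call a cell *crowded* if its closure contains at least three terminals. The cells are disjoint connected sets. So by the Euler count there are at most $6|T|$ incidences between crowded cells and terminals.

In each crowded cell, repeat the following step. Suppose a small bridge contains a path of $x$-length at most $R$ between two attachments, and this pair has no *guide* in the cell yet. Make the path its guide, and delete all other edges of small bridges that cross it.

The guides of a cell are internally disjoint paths of $H$ joining different pairs of terminals. Their number is thus at most three times the number of terminals at the cell. In total we delete $O(qR)=O(s)$ edges.

If a small bridge $J$ of a crowded cell still joins a pair without a guide, its attachments have distance greater than $R$ in $J$. Cutting at a random distance in $[0,R]$ from one of them separates them with at most $x(J)/R$ deletions on average. This costs another $O(k/R)=O(s)$ edges.

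In a cell with exactly two terminals in its closure, take any curve through the cell between them as the guide. No more edges will be deleted.

Different guides do not cross, and we remove any loops from their curves. Embed each small bridge with two attachments along its guide. Embed each remaining small bridge in a small disc in the neighbourhood of its cell, next to its attachment if it has one. Each neighbourhood now contains a plane graph with $O(\mu)$ edges.

*The edges of $F$.* Divide the segments of $F$ further at their crossings with cores. This gives $|F|+O(s)=O(\min\{m,k\})$ parts, each lying in one cell. We reinsert each part within the neighbourhood of its cell. An end at a removed point stays there. An end at an inner node of a small bridge goes to the new position of that node.

The remaining case is an end at an inner node of a large bridge $J$ outside its core. A path in $J-T$ from this node stays in the cell until it reaches the core, because it meets no break point or hub and crosses no core. We let the part end provisionally at the core node so reached.

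Each part crosses $O(\mu)$ edges of small bridges. Join the parts into segments again, and apply the exchange operation to the segments of each room. A room has $O(\mu)$ segments, and segments of different rooms do not cross. So far we have $O(\mu\min\{m,k\})$ crossings, together with $O(s)$ crossings between $F$ and the cores.

*The large bridges.* Let $J$ be large with core $K$. Within the drawing of $K$, choose a topological tree $Y$ that contains all nodes of $K$ and has the attachments as leaves. The trees of different bridges meet each other, and the small bridges, only in terminals.

If $J$ has at least two attachments, $Y$ lies in the disc of its drawing in $D$. So the attachments appear around $Y$ in an order for which $J$ has a disc embedding. For fewer attachments this is trivial. Place this embedding in a tiny disc on $Y$, and lead the edges to the attachments along $Y$ without crossings. Now all of $H$ is plane.

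By Lemma 3(a), $J$ has at most $\mu$ edges, and at most $\mu$ ends of edges of $F$ belong to its inner nodes. All these ends currently lie on $Y$. Prolong each of them around the contour of $Y$, on a track of its own, to the tiny disc. There, connect it to its node by insertion and exchange.

Each prolongation crosses every edge of $J$ and every other prolongation $O(1)$ times. Each former crossing of $F$ with $Y$ turns into $O(\mu)$ crossings. Over all large bridges this adds $O(\mu(|F|+s))$ crossings.

We have deleted $O(s)$ edges from a maximum planar subgraph, and the remaining subgraph is plane in a drawing with

$$O(\mu\min\{m,k\})=O\!\left(\frac{m^3N\min\{m,k\}}{s^4}\right)=O\!\left(k\,\frac{m^4}{s^4}\right)$$

crossings. □

## 4. Final remarks

Theorem 1 separates the computation of large planar subgraphs from their use for layout. On the chains, a deficiency of order $m^{3/4}$ is necessary to avoid a quadratic number of crossings, whatever algorithm finds the subgraph. For every fixed $\varepsilon>0$, on the other hand, a deficiency of $\varepsilon m$ is compatible with a constant factor.

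These are worst-case statements, and they do not contradict the experiments in [JM96]. The upper bounds assert existence only, since their proofs start from an optimal drawing.

For bounded degree we have determined the order of the ratio when $s$ is fixed. When $s=\varepsilon m$, Theorem 2 places it between $\varepsilon^{-1}$ and $\varepsilon^{-2}$ up to constant factors, and we leave its exact order open.

## References

[AGGNT19] Abraham, I., C. Gavoille, A. Gupta, O. Neiman, and K. Talwar, "Cops, robbers, and threatening skeletons: Padded decomposition for minor-free graphs", *SIAM J. Comput.* 48 (2019) 1120–1145

[ADGM06] Aleksandrov, L., H. Djidjev, H. Guo, and A. Maheshwari, "Partitioning planar graphs with costs and weights", *ACM J. Experimental Algorithmics* 11 (2006)

[BPS22] van Beusekom, N., I. Parada, and B. Speckmann, "Crossing numbers of beyond-planar graphs revisited", *J. Graph Algorithms Appl.* 26 (2022), arXiv:2105.12452

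[CM11] Cabello, S., and B. Mohar, "Crossing number and weighted crossing number of near-planar graphs", *Algorithmica* 60 (2011) 484–504

[CDKKVW24] Chimani, M., T. Donzelmann, N. Kloster, M. Koch, J.-J. Völlering, and M.H. Wagner, "Crossing numbers of beyond planar graphs re-revisited: A framework approach", arXiv:2407.05057 (2024)

[CH17] Chimani, M., and P. Hliněný, "A tighter insertion-based approximation of the crossing number", *J. Comb. Optim.* 33 (2017) 1183–1225

[CMT20] Chuzhoy, J., S. Mahabadi, and Z. Tan, "Towards better approximation of graph crossing number", *Proc. FOCS* (2020), arXiv:2011.06545

[CMS11] Chuzhoy, J., Y. Makarychev, and A. Sidiropoulos, "On graph crossing number and edge planarization", *Proc. SODA* (2011) 1050–1069

[F87] Frederickson, G.N., "Fast algorithms for shortest paths in planar graphs, with applications", *SIAM J. Comput.* 16 (1987) 1004–1022

[GVY96] Garg, N., V.V. Vazirani, and M. Yannakakis, "Approximate max-flow min-(multi)cut theorems and their applications", *SIAM J. Comput.* 25 (1996) 235–251

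[GMW05] Gutwenger, C., P. Mutzel, and R. Weiskircher, "Inserting an edge into a planar graph", *Algorithmica* 41 (2005) 289–308

[JM96] Jünger, M., and P. Mutzel, "Maximum planar subgraphs and nice embeddings: Practical layout tools", *Algorithmica* 16 (1996) 33–59

[LT79] Lipton, R.J., and R.E. Tarjan, "A separator theorem for planar graphs", *SIAM J. Appl. Math.* 36 (1979) 177–189

[RS90] Robertson, N., and P.D. Seymour, "Graph minors. IX. Disjoint crossed paths", *J. Combin. Theory Ser. B* 49 (1990) 40–77

[T70] Tutte, W.T., "Toward a theory of crossing numbers", *J. Combin. Theory* 8 (1970) 45–53
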